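# Beyond Kernel Mirror Prox: Width-Adaptive Rates for Measure Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex-concave problems over a Hilbert space and a space of probability measures, Dvurechensky and Zhu (2024) proved that kernel mirror prox converges at rate $O(L/N)$. Under the same assumptions and with the same oracle, we obtain the rate
$$O\Big(\min_{k\ge0}\Big\{\frac{L(1+k\ln N)}{N^2}+\frac{\sqrt{L\tau_k}}{N}\Big\}\Big).$$
Here $\tau_k\le L$ are the Kolmogorov widths of the possibly nonlinear coupling, which the algorithm does not need to know. The rate is always $O(1/N)$. When the variables interact through a reproducing kernel, it is $o(1/N)$ for continuous kernels, polynomially faster for Hölder kernels, and $\tilde O(1/N^2)$ for the Gaussian kernel. In the Hilbertian proximal setup, we prove a deterministic lower bound that matches up to logarithms for every sequence of widths. We apply the result to distributionally robust optimization.

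## 1 INTRODUCTION

The training of implicit generative models and distributionally robust optimization (DRO) both set a function against a probability measure. Dvurechensky and Zhu (2024) treat such tasks as instances of
$$\inf_{f\in H}\ \sup_{\mu\in\mathcal M}F(f,\mu),\tag{1}$$
where $H$ lies in a Hilbert space, typically a reproducing kernel Hilbert space (RKHS). Building on Nemirovski (2004) and Hsieh et al. (2019), their main theorem bounds the duality gap of kernel mirror prox (KMP) after $N$ iterations by $8LR^2/N$. Here $L$ is the smoothness constant, and $R^2$ bounds $\|f-f_0\|^2+2\,\mathrm{KL}(\mu\|\mu_0)$ on the comparison set.

In Euclidean geometry, the order $1/N$ is optimal in the worst case (Ouyang and Xu, 2021). Sharper results use one of three kinds of structure.

- *Weak coupling.* Wang and Li (2020) and Podlipnova et al. (2026) determine how the complexity of strongly convex-strongly concave Euclidean problems depends on the coupling constant $\tau_0$. Up to logarithms, their bound corresponds to $R^2(L/N^2+\sqrt{L\tau_0}/N)$, which is still of order $1/N$.
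- *A small block.* If one variable has dimension $k$ and the other has condition number $\kappa$, Fomin and Gasnikov (2026) need $\tilde O(k+\sqrt{k\kappa})$ calls. In (1), both variables are infinite-dimensional.
- *Bilinearity.* Karmarkar et al. (2026) reach $\tilde O(N^{-3/2})$ for matrix games over a ball and a simplex. Their method learns a fixed matrix, which a nonlinear $F$ does not provide.

We show that the rate is governed by how well the directions through which $\mu$ acts on $f$ can be approximated by a subspace. Our contributions are as follows.

1. We prove the bound in the abstract (Theorem 4.4). The choice $k=0$ recovers the KMP guarantee up to an absolute constant, and it extends the weak-coupling rate to the entropic geometry. If $\tau_k=O(k^{-a})$ for some $a>0$, the rate is $\tilde O(N^{-1-a/(2+a)})$.
2. We show that this dependence on the widths is optimal, up to $\ln^3N$, for deterministic methods in the Hilbertian setup. In the entropic setup we prove the same for couplings of rank at most $\sqrt N$ (Theorem 4.7).
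3. We derive rates faster than $1/N$ for the gap over all measures and for kernel DRO (Section 5).

These are bounds on the number of calls to an exact derivative oracle. Unlike KMP, our method takes $R$ as an input.

## 2 PRELIMINARIES

**Notation.** $\mathcal H$ is a real Hilbert space, $H\subseteq\mathcal H$ is closed and convex, and the initial guess is translated to $0\in H$. We write $\|f\|_Q^2=\langle f,Qf\rangle$. A proper, lower semicontinuous (lsc), $\sigma$-strongly convex function on a closed convex subset of a Banach space has a unique minimizer $x^*$. Its value at $x$ exceeds the minimum by at least $\frac\sigma2\|x-x^*\|^2$. All proofs are in the appendix.

### 2.1 Proximal Setups

Let $\mathcal M$ be a closed convex subset of a Banach space $E$. Let $\psi:\mathcal M\to[0,\infty]$ be lsc and 1-strongly convex, with $\psi(\mu_0)=0$. We use two instances.

**Entropic setup.** $\Omega\subset\mathbb R^d$ is a convex body, $E=L^1(\Omega)$, $\mathcal M$ is the set of probability densities, and $\psi=\mathrm{KL}(\cdot\|\mu_0)$. The norm is total variation, and strong convexity follows from Pinsker's inequality. This is the setup of KMP. Dvurechensky and Zhu work with the dense subset of continuous, almost everywhere positive densities. Any $F$ satisfying the assumptions below on that subset extends to $\mathcal M$ by continuity, with the same constants.

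**Hilbertian setup.** $E$ is a Hilbert space and $\psi=\frac12\|\cdot-\mu_0\|^2$.

### 2.2 Assumptions and Duality Gap

We keep the two assumptions of the KMP theorem.

**Assumption 2.1.** $F$ is convex in $f$ and concave in $\mu$.

**Assumption 2.2.** $F$ has partial derivatives $F'_f\in\mathcal H$ and $F'_\mu\in E^*$. For all $u=(f,\mu)$ and $\tilde u=(\tilde f,\tilde\mu)$,
$$\max\big\{\|F'_f(u)-F'_f(\tilde u)\|,\ \|F'_\mu(u)-F'_\mu(\tilde u)\|_*\big\}\le L\big(\|f-\tilde f\|+\|\mu-\tilde\mu\|\big).$$

One oracle call returns both derivatives at one point. For $R>0$, put
$$U_f=\{f\in H:\|f\|\le R\},\qquad U_\mu=\{\mu\in\mathcal M:2\psi(\mu)\le R^2\},\qquad U=U_f\times U_\mu,$$
$$\operatorname{Gap}_R(\bar f,\bar\mu)=\sup_{\mu\in U_\mu}F(\bar f,\mu)-\inf_{f\in U_f}F(f,\bar\mu).$$
Every comparison set of radius $R$ in the KMP theorem is contained in $U$.

## 3 KOLMOGOROV WIDTHS FOR MEASURING THE COUPLING

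**Definition 3.1.** The coupling set of $F$ and its widths are
$$\mathcal G=\Big\{\frac{F'_f(f,\mu)-F'_f(f,\tilde\mu)}{\|\mu-\tilde\mu\|}:f\in H,\ \mu\ne\tilde\mu\in\mathcal M\Big\},\qquad \tau_k=\inf_{\dim V\le k}\ \sup_{g\in\mathcal G}\operatorname{dist}(g,V),$$
where $V$ ranges over subspaces of $\mathcal H$.

Assumption 2.2 gives $L\ge\tau_0\ge\tau_1\ge\cdots$. The widths do not change if we add to $F$ a function of $f$ alone or of $\mu$ alone. In kernel problems they decay automatically.

**Example 3.2 (Kernel coupling).** In the entropic setup, let $\mathcal H$ be an RKHS on $\Omega$ with feature map $\phi$. We call the coupling a *kernel coupling* if, for some $L'$,
$$|\langle g,h\rangle|\le L'\|h\|_\infty\qquad\text{for all }g\in\mathcal G,\ h\in\mathcal H.$$
This holds for $F=a(f)+\int\varphi(x,f(x))\,d\mu(x)-b(\mu)$ whenever $|\partial_2\varphi|\le L'$.

**Lemma 3.3.** Let $\sigma_k=\inf_{\dim V\le k}\sup_{x\in\Omega}\operatorname{dist}(\phi(x),V)$. A kernel coupling satisfies $\tau_k\le L'\sigma_k$. Moreover:

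- $\sigma_k\to0$ if the kernel is continuous.
- $\sigma_k=O(k^{-\nu/d})$ if $\phi$ belongs to the Hölder class $C^\nu$, $\nu>0$.
- For the Gaussian kernel, $\sigma_{q^d}^2\le C_0^q/q!$ for all integers $q\ge1$, where $C_0$ depends on $\Omega$ and the bandwidth.

## 4 A PRIMAL-DUAL CUTTING PROX ALGORITHM

Each round chooses a small neighborhood for each variable and runs an accelerated method in each. It then tests whether the move in $\mu$ spoiled the answer found for $f$. If it did, the test reveals a coupling direction, and later neighborhoods are made thinner in that direction. Otherwise, the round yields a cutting plane.

### 4.1 Preliminaries

Fix $\rho>0$ and an integer $m\ge1$.

**Accelerated runs.** Let $X$ be a nonempty closed convex subset of $U_f$ or $U_\mu$. Let $\omega:X\to[0,2]$ be lsc and $\rho^{-2}$-strongly convex. Let $h$ be convex with $L$-Lipschitz derivative on $H$ or $\mathcal M$, respectively. Put $A_i=i(i+1)/2$.

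The procedure $\mathrm{Acc}(h,X,\omega)$ starts from $x_0=z_0=\arg\min_X\omega$. For $i=1,\dots,m$, it computes
$$y_i=\frac{A_{i-1}x_{i-1}+iz_{i-1}}{A_i},\quad z_i=\arg\min_{x\in X}\Big\{2L\rho^2\omega(x)+\sum_{j\le i}j\langle h'(y_j),x\rangle\Big\},\quad x_i=\frac{A_{i-1}x_{i-1}+iz_i}{A_i},$$
and it returns $x_m$. This is accelerated dual averaging (Nesterov, 2005; Tseng, 2008). The points of a run assign to any differentiable $\tilde h$ the affine function
$$\ell[\tilde h](x)=\frac1{A_m}\sum_{i=1}^m\Big(i\langle\tilde h'(y_i),z_i-x\rangle+L\|z_i-z_{i-1}\|^2\Big).$$

**Lemma 4.1.** If $\tilde h$ is convex with $L$-Lipschitz derivative, then $\tilde h(x_m)-\tilde h\le\ell[\tilde h]$ on its whole domain. For the function $h$ that generated the run, $\ell[h]\le8L\rho^2/m^2$ on $X$.

**Localization.** A *cut* is a triple $(\lambda,\kappa,r)$, where $\lambda$ and $\kappa$ are continuous affine functions on $\mathcal H$ and $E$, and $r\ge0$. Given finitely many cuts, define for $\xi\in\mathcal H$ and $\zeta\in E^*$
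$$\mathcal S(\xi)=\{\mu\in U_\mu:\lambda_t(\xi)+r_t+\kappa_t(\mu)\ge0\text{ for all }t\},\qquad q_\zeta(\xi)=\sup_{\mu\in\mathcal S(\xi)}\Big\{\langle\zeta,\mu\rangle-\frac{\psi(\mu)}{\rho^2}\Big\},$$
with $\sup\emptyset=-\infty$. Each $q_\zeta$ is concave.

Let $\gamma=\mathcal N(0,\rho^2I)$ on any finite-dimensional subspace that contains all $\nabla\lambda_t$. Put
$$\Phi(\zeta)=\ln\int e^{q_\zeta}d\gamma,\qquad Z=e^{\Phi(0)}.$$
When $Z>0$, also put
$$f_c=\frac1Z\int\xi\,e^{q_0(\xi)}\,d\gamma(\xi),\qquad \omega_c(\mu)=\sup_{\zeta\in E^*}\{\langle\zeta,\mu\rangle-\Phi(\zeta)\}+\Phi(0).$$
None of these objects depends on the choice of subspace.

**Lemma 4.2.** Suppose $Z>0$.

(i) $\omega_c$ is nonnegative, lsc and $\rho^{-2}$-strongly convex, and it vanishes at a point $\mu_c\in U_\mu$. Hence $Y=\{\mu\in U_\mu:\omega_c(\mu)\le2\}$ lies within distance $2\rho$ of $\mu_c$.

(ii) Adding a cut with $\lambda(f_c)+r\le0$ and $\kappa<0$ on $Y$ multiplies $Z$ by at most $0.77$.

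Thus one potential supplies a center of gravity for $f$ and a prox-function for $\mu$. The definition of $\omega_c$ is modeled on the entropic barrier of Bubeck and Eldan (2015). Our use of the Prékopa–Leindler inequality in the proof follows Maurey (1991).

### 4.2 Cutting Prox Algorithm and Its Analysis

**Algorithm 1: $\mathrm{CP}(K,m)$**

Set $\rho=R/\sqrt K$, $\tau=L/m^2$, $\varepsilon=8\tau\rho^2$ and $Q=I$. Start with no cuts and no records. Call $(f,\mu)\in U$ a *survivor* if $\ell^f(f)+\ell^\mu(\mu)>5\varepsilon$ for every stored record $(\hat f,\hat\mu,\ell^f,\ell^\mu)$. While a survivor exists, perform the following round.

1. Compute $f_c,\omega_c,\mu_c,Y$. Put $B=\{f\in\mathcal H:\|f-f_c\|_Q\le2\rho\}$ and $X=B\cap U_f$.
2. If $X=\emptyset$, take $\kappa\equiv-1$ and an affine $\lambda$ with $\lambda\le0$ on $B$ and $\lambda\ge1$ on $U_f$. Go to step 7.
3. Compute $\hat f=\mathrm{Acc}\big(F(\cdot,\mu_c),X,\|\cdot-f_c\|^2/(2\rho^2)\big)$. Let $y_1,\dots,y_m$ be its query points.
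4. Compute $\hat\mu=\mathrm{Acc}(-F(\hat f,\cdot),Y,\omega_c)$, and form $\ell^\mu=\ell[-F(\hat f,\cdot)]$ from this run.
5. Compute $g_i=\big(F'_f(y_i,\hat\mu)-F'_f(y_i,\mu_c)\big)/(2\rho)$ for $i\le m$. If some $\|g_i\|_{Q^{-1}}>\tau$, add $\tau^{-2}g_i\otimes g_i$ to $Q$ for one such $i$, and end the round.
6. Form $\ell^f=\ell[F(\cdot,\hat\mu)]$ from the run of step 3, and store $(\hat f,\hat\mu,\ell^f,\ell^\mu)$. Take $\kappa=\ell^\mu-2\varepsilon$ and an affine $\lambda$ with $\lambda\le0$ on $B$ and $\lambda\ge\ell^f-3\varepsilon$ on $U_f$.
7. Add the cut $(\lambda,\kappa,2\rho\|\nabla\lambda\|_{Q^{-1}})$.

When no survivor is left, choose convex weights $\alpha_t$ such that $\sum_t\alpha_t(\ell_t^f+\ell_t^\mu)\le5\varepsilon$ on $U$. Return $\sum_t\alpha_t(\hat f_t,\hat\mu_t)$.

**Proposition 4.3.** Let Assumptions 2.1 and 2.2 hold, and let $K,m$ be positive integers. Algorithm 1 is well defined, uses at most $3m$ calls per round, and on termination returns a point of $U$ with $\operatorname{Gap}_R\le40LR^2/(Km^2)$. It terminates within $6K$ rounds if $m=1$. It terminates within $22K$ rounds if, for some $k$,
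$$2\tau_k\le L/m^2\qquad\text{and}\qquad k\ln(1+4m^4)\le K.\tag{2}$$

The *cutting prox method* removes the need to know the widths. It runs in stages $M=1,4,16,\dots$. Stage $M$ tries $\mathrm{CP}(K,\sqrt{M/K})$ for $K=1,4,\dots,M$. It abandons an attempt after $22K$ rounds and ends at the first attempt that terminates. Let $\bar u_N$ be the output of the last stage completed within $N$ calls.

**Theorem 4.4.** Let Assumptions 2.1 and 2.2 hold. There is an absolute constant $C$ such that, for every $R>0$ and $N\ge18$,
$$\operatorname{Gap}_R(\bar u_N)\le CR^2\min_{k\ge0}\Big\{\frac{L(1+k\ln N)}{N^2}+\frac{\sqrt{L\tau_k}}N\Big\}.$$

**Corollary 4.5 (Rates for kernel couplings).** For a kernel coupling, $\operatorname{Gap}_R(\bar u_N)\le R^2\delta_N$, where $\delta_N$ does not depend on $R$ and
$$\delta_N=\begin{cases}o(1/N)&\text{for a continuous kernel},\\[2pt] O\big(N^{-1}(\ln N/N)^{\nu/(2d+\nu)}\big)&\text{if }\phi\in C^\nu,\\[2pt] O\big(N^{-2}\ln^{d+1}N\big)&\text{for the Gaussian kernel}.\end{cases}$$

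**Remark 4.6 (Related techniques and computation).** Solving for the players separately under weak coupling also appears in Luo et al. (2026). Fomin and Gasnikov (2026) alternate short accelerated runs with center-of-gravity cuts in a known low-dimensional block. Gladin (2026) discovers the relevant subspace during a cutting-plane method for minimization.

Step 5 resembles the "smooth until proven guilty" test of Karmarkar et al. (2026), and we count its updates by a standard log-determinant argument (e.g., Russo and Van Roy, 2013). The weights $\alpha_t$ are an accuracy certificate in the sense of Nemirovski et al. (2010). As with other center-of-gravity methods, the work between oracle calls can be large, and we make no claim about running time.

### 4.3 Lower Bounds

**Theorem 4.7.** Let $H=\mathcal H$ be infinite-dimensional and $N\ge2$. Consider any deterministic method that makes $N$ calls and returns $\bar u$. The method may know $L$ and $R$ and may observe values of $F$. For an absolute constant $c>0$, the following hold.

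(a) Take the Hilbertian setup with $\mathcal M=E$ infinite-dimensional and $\mu_0=0$. For every nonincreasing sequence $(w_k)\subset[0,1]$, there are $L,R>0$ and an $F$ satisfying Assumptions 2.1 and 2.2, with $\tau_k\le Lw_k$ for all $k$, such that
$$\operatorname{Gap}_R(\bar u)\ge\frac{cLR^2}{\ln^2N}\min_{k\ge0}\Big\{\frac{k+1}{N^2}+\frac{\sqrt{w_k}}N\Big\}.$$

(b) Take the entropic setup on $[0,1]$ with $\mu_0$ uniform. For every integer $0\le k\le\sqrt N$, there are $L,R>0$ and an $F$ satisfying Assumptions 2.1 and 2.2, with $\tau_k=0$, such that
$$\operatorname{Gap}_R(\bar u)\ge\frac{cLR^2(k+1)}{N^2\ln^2N}.$$

## 5 DRO GUARANTEES USING CUTTING PROX

Robustness guarantees involve a supremum over all measures, on which the relative entropy is unbounded. A restricted gap bound therefore needs one more step. We smooth the comparison measure, in the spirit of Chizat (2022). In this section the setup is entropic and $\mu_0$ is uniform.

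**Proposition 5.1 (Gap over all measures).** Let Assumptions 2.1 and 2.2 hold, and let $\|f\|\le R_0$ on $H$. Suppose all functions $F'_\mu(u)$ are $\beta$-Hölder on $\Omega$ with a common constant $G$. If $R^2=\max\{R_0^2,(4d/\beta)\ln N\}$, then every $(\bar f,\bar\mu)$ satisfies
$$\sup_{\mu\in\mathcal M}F(\bar f,\mu)-\inf_{f\in H}F(f,\bar\mu)\le\operatorname{Gap}_R(\bar f,\bar\mu)+\frac{G\operatorname{diam}(\Omega)^\beta}{N^2}.$$

Let $\Theta\subseteq\mathbb R^p$ be closed and convex, and let $\hat P$ be an empirical distribution on $\Omega$. Kernel DRO minimizes
$$\mathcal R(\theta)=\sup\Big\{\int l(\theta;x)\,dP(x):\mathrm{MMD}(P,\hat P)\le\epsilon\Big\},$$
where $\epsilon>0$ and MMD is the maximum mean discrepancy. For continuous losses and kernels, duality (Zhu et al., 2021; Dvurechensky and Zhu, 2024) gives $\mathcal R(\theta)=\inf_{\|f\|\le r}\sup_\mu F((\theta,f,r),\mu)$, where
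$$F((\theta,f,r),\mu)=\int f\,d\hat P+\epsilon r+\int\big(l(\theta;\cdot)-f\big)\,d\mu.\tag{3}$$

**Corollary 5.2 (DRO sub-optimality).** Suppose that:

- $l(\cdot;x)$ is convex with bounded and Lipschitz gradient, uniformly in $x$;
- $l(\theta;\cdot)$ is Hölder, uniformly in $\theta$;
- the minimum of $\sup_\mu F$ over $\theta\in\Theta$ and $\|f\|\le r$ is attained within a known distance $R_0$ of the initial point.

Then $N$ calls produce $\bar\theta$ with
$$\mathcal R(\bar\theta)-\inf_\Theta\mathcal R=\begin{cases}\tilde O\big(N^{-1-\nu/(2d+\nu)}\big)&\text{if }\phi\in C^\nu,\\[2pt] O\big(N^{-2}\ln^{d+2}N\big)&\text{for the Gaussian kernel}.\end{cases}$$

The exponent of $N$ depends only on the kernel and the dimension. The loss may be nonconvex in $x$, with any positive Hölder exponent.

## 6 DISCUSSION

The $1/N$ rate for problem (1) can be improved whenever the coupling set is relatively compact, and the Kolmogorov widths quantify the gain. Three questions remain. Our lower bound covers all width sequences only in the Hilbertian setup, so the optimal entropic rate for polynomially decaying widths is not settled here. We have not treated stochastic derivatives. It would also be useful to replace the Gaussian integrals by a center that is cheap to compute.

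## A FURTHER TECHNICAL BACKGROUND

### A.1 Classical Results

**(F1)** (Prékopa–Leindler; Prékopa, 1973.) Let $\gamma$ be a Gaussian measure on $\mathbb R^n$ and $t\in(0,1)$. If nonnegative measurable functions satisfy $h(t\xi+(1-t)\xi')\ge h_1(\xi)^th_2(\xi')^{1-t}$ for all $\xi,\xi'$, then $\int h\,d\gamma\ge(\int h_1d\gamma)^t(\int h_2d\gamma)^{1-t}$.

**(F2)** (Grünbaum's inequality; Lovász and Vempala, 2007.) Under a log-concave probability density, every closed half-space containing the mean has mass at least $1/e$.

**(F3)** (Šidák, 1967.) Centered jointly Gaussian variables satisfy $\Pr(|X_t|\le r_t\ \forall t)\ge\prod_t\Pr(|X_t|\le r_t)$.

**(F4)** (Lyapunov, 1940.) Given finitely many finite atomless measures, every measurable set has a subset carrying exactly half of its mass under each of them.

**(F5)** (Nemirovski and Yudin, 1983.) For every deterministic method making $N$ first-order calls in an infinite-dimensional Hilbert space, there is a convex function with $L$-Lipschitz gradient and a minimizer of norm at most $R$ on which the error is at least $c_0LR^2/N^2$. The constant $c_0>0$ is absolute.

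### A.2 Proof of Lemma 3.3

A unit vector $h\perp V$ satisfies $|h(x)|=|\langle h,\phi(x)\rangle|\le\operatorname{dist}(\phi(x),V)$. Since $\operatorname{dist}(g,V)$ is the supremum of $\langle g,h\rangle$ over such $h$, we get $\tau_k\le L'\sigma_k$.

For a continuous kernel, $\phi(\Omega)$ is compact, so $\sigma_k\to0$.

If $\phi\in C^\nu$, cover $\Omega$ by $O(s^{-d})$ cubes of side $s$ and expand $\phi$ at one point of $\Omega$ in each cube. The Taylor coefficients span a space of dimension $O(s^{-d})$, and the remainders are $O(s^\nu)$.

The Gaussian kernel with bandwidth $b$ has features $e^{-|x|^2/2b^2}(x/b)^\alpha/\sqrt{\alpha!}$, indexed by $\alpha\in\mathbb N_0^d$. Keep the at most $q^d$ coordinates with $|\alpha|<q$. With $v=|x|^2/b^2$, the squared error is $e^{-v}\sum_{j\ge q}v^j/j!\le v^q/q!$. ∎

## B THEORETICAL ANALYSIS OF THE CUTTING PROX ALGORITHM

### B.1 Proof of Lemma 4.1

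Let $T_i\le\tilde h$ be the tangent of $\tilde h$ at $y_i$. We have $x_i-y_i=i(z_i-z_{i-1})/A_i$ and $i^2\le2A_i$. Smoothness and convexity give
$$\begin{aligned}A_i\tilde h(x_i)&\le A_{i-1}T_i(x_{i-1})+iT_i(z_i)+L\|z_i-z_{i-1}\|^2\\&\le A_{i-1}\tilde h(x_{i-1})+i\tilde h(x)+i\langle\tilde h'(y_i),z_i-x\rangle+L\|z_i-z_{i-1}\|^2.\end{aligned}$$
Summing over $i$ proves the first claim. This argument does not use how the $z_i$ were chosen.

Let $v_i$ be the minimum value in the definition of $z_i$, with $v_0=2L\rho^2\omega(z_0)\ge0$. Each of these objectives is $2L$-strongly convex, so
$$v_i\ge v_{i-1}+L\|z_i-z_{i-1}\|^2+i\langle h'(y_i),z_i\rangle.$$
For $x\in X$, we also have $v_m\le4L\rho^2+\sum_ii\langle h'(y_i),x\rangle$. Hence $A_m\ell[h](x)\le4L\rho^2$, and $A_m\ge m^2/2$ gives the second claim. ∎

### B.2 Proof of Lemma 4.2

Since $U_\mu$ is bounded and $Z>0$, the function $\Phi$ is finite. As a supremum of continuous affine functions, $\omega_c$ is lsc. Taking $\zeta=0$ shows that $\omega_c\ge0$.

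**Strong convexity.** Fix $t\in(0,1)$ and $\zeta,\eta\in E^*$. Put $\zeta_1=\zeta+(1-t)\eta$ and $\zeta_2=\zeta-t\eta$. If $\mu\in\mathcal S(\xi)$ and $\mu'\in\mathcal S(\xi')$, then $\mu_t=t\mu+(1-t)\mu'$ lies in $\mathcal S(t\xi+(1-t)\xi')$. Combine strong convexity of $\psi$ with
$$\langle\eta,\mu-\mu'\rangle-\frac{\|\mu-\mu'\|^2}{2\rho^2}\le\frac{\rho^2\|\eta\|_*^2}2,$$
and take suprema over $\mu$ and $\mu'$. This gives
$$tq_{\zeta_1}(\xi)+(1-t)q_{\zeta_2}(\xi')\le q_\zeta(t\xi+(1-t)\xi')+\tfrac12t(1-t)\rho^2\|\eta\|_*^2.$$
By (F1),
$$t\Phi(\zeta_1)+(1-t)\Phi(\zeta_2)\le\Phi(\zeta)+\tfrac12t(1-t)\rho^2\|\eta\|_*^2.$$
Now let $\mu,\mu'\in E$ be arbitrary. Testing $\omega_c(\mu)$ with $\zeta_1$ and $\omega_c(\mu')$ with $\zeta_2$ yields
$$t\omega_c(\mu)+(1-t)\omega_c(\mu')\ge\langle\zeta,\mu_t\rangle-\Phi(\zeta)+\Phi(0)+t(1-t)\Big(\langle\eta,\mu-\mu'\rangle-\frac{\rho^2\|\eta\|_*^2}2\Big).$$
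The supremum of the right side over $\zeta$ and $\eta$ is $\omega_c(\mu_t)+t(1-t)\|\mu-\mu'\|^2/(2\rho^2)$, as required.

**A conditional mean.** For a continuous affine $\kappa$, let $Z_\kappa$ be the value of $Z$ when $\mathcal S(\xi)$ is replaced by $\mathcal S(\xi)\cap\{\kappa\ge0\}$. We claim that
$$Z_\kappa>0\ \Longrightarrow\ \text{some }\bar\nu\in U_\mu\text{ has }\kappa(\bar\nu)\ge0\text{ and }\omega_c(\bar\nu)\le\ln(Z/Z_\kappa).\tag{4}$$

Let $v(\xi)$ and $\nu(\xi)$ be the minimum and the minimizer of $\psi$ on $\mathcal S(\xi)\cap\{\kappa\ge0\}$. The function $v$ is convex, so it is continuous on the interior of its domain. The boundary of this domain is $\gamma$-null. Strong convexity gives
$$\|\nu(\xi)-\nu(\xi')\|^2\le4v(\xi)+4v(\xi')-8v\big(\tfrac{\xi+\xi'}2\big),$$
so $\nu$ is also continuous on that interior.

Let $\bar\nu$ be the Bochner mean of $\nu$ under the probability measure $\pi=e^{-v/\rho^2}\gamma/Z_\kappa$. It lies in the closed convex set $U_\mu\cap\{\kappa\ge0\}$. By Jensen's inequality, for every $\zeta$,
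$$e^{\Phi(\zeta)}\ge Z_\kappa\int e^{\langle\zeta,\nu(\xi)\rangle}d\pi\ge Z_\kappa e^{\langle\zeta,\bar\nu\rangle}.$$
This proves (4). The case $\kappa\equiv0$ produces $\mu_c$ and completes (i).

**Effect of a cut.** Since $\kappa<0$ on $Y$, (4) forces $Z_\kappa\le e^{-2}Z$. On the half-space $\{\xi:\lambda(\xi)\le\lambda(f_c)\}$, the new constraint implies $\kappa(\mu)\ge0$. This half-space therefore contributes at most $Z_\kappa$ to the new integral.

The measure $e^{q_0}\gamma/Z$ is log-concave with mean $f_c$. By (F2), the complement of the half-space contributes at most $(1-1/e)Z$. If $\lambda$ is constant, that complement is empty. Finally, $1-e^{-1}+e^{-2}<0.77$. ∎

### B.3 Proof of Proposition 4.3

Steps 3, 4 and 5 use $m$ calls each, and the other steps use none.

**A round can be carried out when $Z>0$.** The sets $B$ and $U_f$ are convex and weakly compact, so strong separation provides $\lambda$ in step 2. The prox-functions in steps 3 and 4 are admissible by $Q\succeq I$ and Lemma 4.2(i).

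Suppose step 6 is reached. Lemma 4.1 gives $\ell^\mu\le\varepsilon$ on $Y$, so $\kappa<0$ on $Y$. For $f\in X$, the points of the first run satisfy $\|z_i-f\|_Q\le4\rho$. Since all $\|g_i\|_{Q^{-1}}\le\tau$,
$$\ell^f(f)=\ell[F(\cdot,\mu_c)](f)+\frac{2\rho}{A_m}\sum_ii\langle g_i,z_i-f\rangle\le\varepsilon+8\tau\rho^2=2\varepsilon.$$
Hence the closed convex set $\{(f,s):f\in U_f,\ s\le\ell^f(f)-3\varepsilon\}$ is disjoint from the weakly compact convex set $B\times\{0\}$. A hyperplane separates them strongly, and it is not vertical because $X\ne\emptyset$. It is thus the graph of an affine $\lambda$. The first set is unbounded below, so it lies below this graph. This is the $\lambda$ required in step 6.

In step 7, $\lambda(f_c)+r=\max_B\lambda\le0$, so Lemma 4.2(ii) applies to every cut. Initially $Z=1$. After $T$ cuts,
$$Z\le0.77^T.\tag{5}$$

**A survivor keeps $Z$ large.** Let $(f,\mu)$ be a survivor. By steps 2 and 6, $\lambda_t(f)+\kappa_t(\mu)\ge0$ for every cut. Thus $\mu\in\mathcal S(\xi)$ for all $\xi\in f+\mathcal C$, where
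$$\mathcal C=\{\xi:|\langle\nabla\lambda_t,\xi\rangle|\le r_t\text{ for all }t\le T\}.$$
Work in a finite-dimensional subspace containing $f$, all $\nabla\lambda_t$, and the range of $Q-I$. By symmetry of $\mathcal C$,
$$\gamma(f+\mathcal C)=e^{-\|f\|^2/2\rho^2}\int_{\mathcal C}\cosh(\langle f,\xi\rangle/\rho^2)\,d\gamma\ge e^{-K/2}\gamma(\mathcal C).$$

Put $\Gamma=\ln\det Q$ and $\gamma'=\mathcal N(0,\rho^2Q^{-1})$. Since $Q\succeq I$, we have $d\gamma/d\gamma'\ge e^{-\Gamma/2}$. The operator $Q$ only increases during the run, so $r_t$ is at least twice the standard deviation of $\langle\nabla\lambda_t,\xi\rangle$ under $\gamma'$. By (F3), $\gamma'(\mathcal C)\ge0.95^T$. Together with $\psi(\mu)/\rho^2\le K/2$, this gives
$$Z\ge e^{-K-\Gamma/2}\,0.95^T.\tag{6}$$
By induction, $Z>0$ at the start of every round. Since $\ln(0.95/0.77)>1/5$, (5) and (6) imply $T\le5K+2.5\Gamma$.

**Counting the updates of $Q$.** Let $n$ be their number so far. Each update multiplies $\det Q$ by $1+\|g\|_{Q^{-1}}^2/\tau^2>2$, so $n\le1.5\Gamma$. Whenever a survivor exists, the number of completed rounds therefore satisfies
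$$T+n\le5K+4\Gamma.\tag{7}$$

Because $\|\hat\mu-\mu_c\|\le2\rho$, each $g_i$ is zero or a multiple of an element of $\mathcal G$ by a factor in $[0,1]$. In particular, $\|g_i\|\le L$. If $m=1$, then $\tau=L$ and no update occurs, so there are at most $5K+1\le6K$ rounds.

Now assume (2), and let $g^1,\dots,g^n$ be the update vectors. Take a subspace $V$ with $\dim V\le k$ and put $\delta=\sup_{g\in\mathcal G}\operatorname{dist}(g,V)$. Extend an orthonormal basis of $V$ to an orthonormal basis $(v_j)$ of $V+\operatorname{span}\{g^s\}$. Put $s_j=L^{-2}\sum_s\langle g^s,v_j\rangle^2$, so that $\sum_js_j\le n$. Hadamard's inequality gives
$$\Gamma\le\sum_j\ln(1+m^4s_j).$$
For $v_j\in V$, use $\ln(1+m^4s_j)\le\ln(1+4m^4)+s_j/4$. The remaining terms sum to at most $n\delta^2/\tau^2$. Taking the infimum over $V$ and using $\tau_k\le\tau/2$, we obtain
$$\Gamma\le k\ln(1+4m^4)+n/2\le K+\tfrac34\Gamma.$$
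Thus $\Gamma\le4K$. By (7), there are at most $21K+1\le22K$ rounds.

**The output.** If there is no survivor, the convex set
$$\big\{(\ell_t^f(f)+\ell_t^\mu(\mu)-5\varepsilon)_t:(f,\mu)\in U\big\}$$
misses the open positive orthant. Separating the two sets gives the weights $\alpha_t$. By Lemma 4.1, every record satisfies
$$F(\hat f_t,\mu)-F(f,\hat\mu_t)=\big[F(\hat f_t,\mu)-F(\hat f_t,\hat\mu_t)\big]+\big[F(\hat f_t,\hat\mu_t)-F(f,\hat\mu_t)\big]\le\ell_t^\mu(\mu)+\ell_t^f(f).$$
Averaging and using Assumption 2.1 gives $\operatorname{Gap}_R\le5\varepsilon=40LR^2/(Km^2)$. ∎

### B.4 Proof of Theorem 4.4 and Corollary 4.5

Fix $k$ and put
$$K_*(M)=\max\{1,\ 2M\tau_k/L,\ k\ln(1+4M^2)\}.$$
In stage $M$ we have $Km^2=M$. By Proposition 4.3, an attempt terminates in time if $K\ge K_*(M)$ or $K=M$. The stage thus ends with $K\le4K_*(M)$, and its output has gap at most $40LR^2/M$.

An attempt costs at most $66Km=66\sqrt{MK}$ calls. Summing over attempts, stage $M$ costs at most $264\sqrt{MK_*(M)}$ calls. Since $K_*$ is nondecreasing, all stages up to $M$ cost at most $528\sqrt{MK_*(M)}$ calls. Define
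$$\bar M=\min\Big\{\frac{N^2}{528^2(1+4k\ln N)},\ \frac N{528}\sqrt{\frac L{2\tau_k}}\Big\},$$
where the second entry is $+\infty$ if $\tau_k=0$.

If $1\le M\le\bar M$, then $\ln(1+4M^2)\le4\ln N$, so stage $M$ is completed within $N$ calls. Stage $1$ always costs at most $18$ calls. Hence the last completed stage has $M\ge\bar M/4$, and
$$\operatorname{Gap}_R(\bar u_N)\le160LR^2/\bar M.$$
The method does not depend on $k$, so we may minimize over $k$. This proves the theorem.

For the corollary, apply Lemma 3.3. For a continuous kernel, let $N\to\infty$ and then $k\to\infty$. For $\phi\in C^\nu$, take $k=\lceil(N/\ln N)^{2d/(2d+\nu)}\rceil$. For the Gaussian kernel, take $k=q^d$, with $q=O(\ln N)$ large enough that $\sigma_k\le N^{-2}$. ∎

## C PROOF OF THE LOWER BOUNDS

We prove Theorem 4.7 with a resisting oracle. Like Podlipnova et al. (2026), we use a nonlinear link that joins distant coordinates of a chain without revealing the later one. Our construction also confines the coupling to few directions.

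In case (a), let $k$ be the least integer with $\sqrt{w_k}\le(k+1)/N$. In both cases $k\le N-1$, and it suffices to prove a gap of order $LR^2(k+1)/(N\ln N)^2$.

Put $S=2\lceil\ln N\rceil+2$. If $k<4S$, apply (F5) with $F$ independent of $\mu$. Otherwise, set
$$J=\lfloor k/(2S)\rfloor\ge2,\qquad n=2JS\in[k/2,k],\qquad m=\lceil2N/J\rceil\le6NS/n.$$
We construct an instance with the required widths, with $LR^2=O(nm^2)$, and with $\operatorname{Gap}_R(\bar u)\ge1/4$. This suffices because $nm^2=O(N^2S^2/k)$.

### C.1 The Link

For $p\ge0$ and $z=(z_0,\dots,z_m)$, define
$$\Psi(p,a,b)=(p-a)^2-54\big(a-\tfrac p{18}-2b\big)_+^2+36\big(a-\tfrac p{18}-3b\big)_+^2+200(a-2b)_+^2-400(a-b)_+^2,$$
$$P(p,z)=\Psi(p,z_0,z_m)+402m\sum_{l=1}^m(z_l-z_{l-1})^2.$$
Direct computation gives
$$\partial_b\Psi(p,a,0)=0,\qquad\partial_p\Psi(p,a,0)=2(p-a)+2\big(a-\tfrac p{18}\big)_+\ge\tfrac{17}9p,\qquad P(p,0)=p^2.\tag{8}$$

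We claim that $P-\frac12(p-z_0)^2$ is convex on $\{p\ge0\}$. The quadratic form $m\sum_l(z_l-z_{l-1})^2-(z_m-z_0)^2$ is nonnegative. It therefore suffices to treat the $C^1$, piecewise quadratic function
$$\Psi-\tfrac12(p-a)^2+402(a-b)^2.$$
Wherever the term with coefficient $-54$ is active, so is the term with coefficient $200$. The identity $a-\frac p{18}-2b=\frac{19}{18}(a-2b)-\frac1{18}(p-a)-\frac19(a-b)$ gives the inequality of quadratic forms
$$54\big(a-\tfrac p{18}-2b\big)^2\le181(a-2b)^2+\tfrac12(p-a)^2+2(a-b)^2.$$
Hence the Hessian is positive semidefinite on every piece, which proves the claim.

Both $P$ and $\nabla P$ vanish on the ray $p=z_0=\dots=z_m\ge0$. By convexity, $P\ge0$.

### C.2 The Hard Function

Take blocks $z_1,\dots,z_n\in\mathbb R^{m+1}$. Odd blocks will belong to $f$ and even blocks to $\mu$. Put $p_i^*=1-i/(n+1)$ and $\Delta_i=p_i-p_i^*$, with the conventions $p_0=1$ and $p_{n+1}=0$. Define
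$$\mathcal F(z)=\min_{p_{\rm odd}}\max_{p_{\rm even}}\Big\{\sum_{i\text{ even}}\Delta_i(\Delta_{i-1}-\Delta_{i+1})+\sum_{i=1}^n(-1)^{i-1}P(p_i,z_i)\Big\},$$
where $p\in[0,2]^n$.

**Regularity.** The expression in braces is jointly convex in the odd pairs $(p_i,z_i)$ and jointly concave in the even ones. The minimum and maximum can be exchanged, so $\mathcal F$ is convex in the odd blocks and concave in the even blocks.

The inner problem is 1-strongly convex-concave, and $\nabla\Psi$ is $O(1)$-Lipschitz. Its solution $p(z)$ is therefore an $O(1)$-Lipschitz function of the end coordinates $(z_{i,0},z_{i,m})_{i\le n}$ in the Euclidean norm. The envelope theorem gives $\nabla_{z_i}\mathcal F=(-1)^{i-1}\nabla_zP(p_i(z),z_i)$. Consequently,
$$\mathcal F(z)=\mathcal F_0\big((z_{i,0},z_{i,m})_{i\le n}\big)+402m\sum_{i=1}^n(-1)^{i-1}\sum_{l=1}^m(z_{i,l}-z_{i,l-1})^2,\tag{9}$$
where $\nabla\mathcal F_0$ is $O(1)$-Lipschitz.

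**Slow propagation.** Assign to $z_{i,l}$ the time
$$t(i,l)=(\lceil i/S\rceil-1)(m+1)+l+1.$$
We claim that, for $t\ge1$, if $z$ vanishes at all times $\ge t$, then $\nabla\mathcal F(z)$ vanishes at all times $>t$.

For coordinates with $l\ge1$, this follows from the form of $P$ and the first identity in (8). Now let $t(i,0)>t$. Then $i>S$, $z_i=0$, and $z_{j,m}=0$ for $i-S<j\le i$. For such $j$, if $p_j>0$, inner optimality gives
$$\partial_pP(p_j,z_j)+p_{j+1}-p_{j-1}+\tfrac2{n+1}\le0.$$
By (8), it follows that $p_j\le\frac9{17}\big(p_{j-1}-\frac2{n+1}\big)_+$. Hence
$$p_{i-1}\le2(9/17)^{S-1}\le\frac2N\le\frac2{n+1},$$
and so $p_i=0$. Since $\nabla P(0,0)=0$, the claim follows.

**Large gap.** Let $j=n/2$, which is even, and suppose $z_j=0$.

First, replace each even block of $z$ by the constant vector with entries $p_i^*$. The choice $p_{\rm even}=p^*_{\rm even}$ shows that the resulting value of $\mathcal F$ is at least $0$.

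Second, starting again from $z$, replace each odd block by the constant vector with entries $p_i^*+\mathbf 1_{i<j}$, and choose these same values for $p_{\rm odd}$. The bilinear sum then equals $\Delta_j$. Since $p_j^*>1/2$, the resulting value of $\mathcal F$ is at most
$$\max_p\,(p-p_j^*-p^2)\le-\tfrac14.$$
Thus the gap is at least $1/4$, provided both comparison points lie in $U$.

### C.3 The Resisting Oracle

We realize each $z_{i,l}$ as a linear functional of $f$ or $\mu$, and set $F=\mathcal F(z)$. The functionals of time $t$ are chosen after query $t$, so as to vanish on queries $1,\dots,t$. The output counts as query $N+1$, and all later functionals vanish on all queries.

By slow propagation, each answer involves only functionals that have already been chosen. All answers therefore agree with the final $F$. Block $n/2$ starts at time $(J-1)(m+1)+1>N$, so it vanishes at the output. It remains to specify the functionals and check the constants.

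**Case (a).** Use inner products with mutually orthogonal vectors $v_{i,l}$, of norm $1$ for $l\in\{0,m\}$ and norm $\sqrt m$ otherwise. A constant block with entries at most $2$ is realized with squared norm at most $12$. So $R^2=6n$ suffices for both comparison points.

By (9), there is an absolute constant $C_1$ such that $L=C_1m^2$ is admissible and $\tau_0\le C_1$. The set $\mathcal G$ lies in the span of the $n$ end vectors of the odd blocks, so $\tau_n=0$. For $i<n$, minimality of $k$ gives
$$w_i\ge w_{k-1}>(k/N)^2\ge m^{-2},$$
and hence $\tau_i\le Lw_i$. Finally, $LR^2=6C_1nm^2$.

**Case (b).** For odd blocks, use the vectors of case (a) multiplied by $\sqrt{S/m}$. Take $R^2=6nm/S\ge24N$, so that the comparison point for $f$ lies in $U_f$.

For even blocks, start from $\Omega_0=[0,1]$. By (F4), choose $\Omega_t\subset\Omega_{t-1}$ carrying half of the mass of $\Omega_{t-1}$ under $\mu_0$ and under every measure queried so far. Put
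$$\chi_t=\mathbf 1_{\Omega_t}-\mathbf 1_{\Omega_{t-1}\setminus\Omega_t},\qquad z_{i,l}=p_i^*\int\chi_{t(i,l)}\,d\mu.$$
These functionals vanish on the required queries. The last time is $T=2J(m+1)\le8N$. The uniform measure on $\Omega_T$ realizes the comparison point, and it has $2\psi=2T\ln2\le R^2$.

The map from $\mu$ to its end coordinates has norm at most $\sqrt n$ from $L^1$ to $\ell_2$. At every point of $[0,1]$, we have $\sum_{t\ge2}(\chi_t-\chi_{t-1})^2\le5$. At most $S$ coordinates share a time, so the map from $\mu$ to the differences $z_{i,l}-z_{i,l-1}$ has norm at most $\sqrt{5S}$.

By (9), the Lipschitz constants are $O(mS)$ in the $f$ block, $O(n+mS)$ in the $\mu$ block, and $O(\sqrt{nS/m})$ across blocks. Since $n\le\sqrt N\le m$, we may take $L=O(mS)$. Again $LR^2=O(nm^2)$, and $\tau_k\le\tau_n=0$. ∎

## D DERIVATIONS OF THE DRO GUARANTEES

### D.1 Proof of Proposition 5.1

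Fix $\mu\in\mathcal M$ and put $s=N^{-2/\beta}$. Let $\mu_s$ be the law of $(1-s)X+sX'$, where $X\sim\mu$ and $X'\sim\mu_0$ are independent. Given $X$, this variable is uniform on a subset of $\Omega$ of relative volume $s^d$. Thus $d\mu_s/d\mu_0\le s^{-d}$, and $2\psi(\mu_s)\le2d\ln(1/s)\le R^2$. By concavity,
$$F(\bar f,\mu)-F(\bar f,\mu_s)\le\langle F'_\mu(\bar f,\mu_s),\mu-\mu_s\rangle\le G\,(s\operatorname{diam}\Omega)^\beta.$$
Since $U_f=H$, taking the supremum over $\mu$ proves the claim. ∎

### D.2 Proof of Corollary 5.2

Apply the method to (3), with Hilbert variable $w=(\theta,f,r)$. Let $H$ be the intersection of $\{\theta\in\Theta,\ \|f\|\le r\}$ with the ball of radius $R_0$ about the initial point.

Assumptions 2.1 and 2.2 follow from the conditions on $l$ and the boundedness of $\phi$. The functions $F'_\mu=l(\theta;\cdot)-f$ are uniformly Hölder for $w\in H$, so Proposition 5.1 applies.

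Every element of $\mathcal G$ has the form
$$\Big(\int\nabla_\theta l\,d\eta,\ -\int\phi\,d\eta,\ 0\Big)$$
for a signed measure $\eta$ of total variation $1$. Using subspaces $\mathbb R^p\times V\times\{0\}$ gives $\tau_{p+k}\le\sigma_k$.

Let $w^*\in H$ be the assumed minimizer and $(\bar w,\bar\mu)$ the output. Then
$$\mathcal R(\bar\theta)-\inf_\Theta\mathcal R\le\sup_{\mu\in\mathcal M}F(\bar w,\mu)-F(w^*,\bar\mu).$$
Proposition 5.1 and Theorem 4.4 bound the right side, with $R^2=O(\ln N)$. The choices of $k$ in Section B.4, increased by $p$, give the stated rates. ∎
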